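\documentclass[aps,prl,reprint,nofootinbib,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rate}{\bigl(\tfrac{6}{15}\bigr)}
\newcommand{\dE}{\partial^{\mathrm{E}}_{\alpha\beta}}

\begin{document}

\title{A Short Proof of Exponential Indistinguishability\\ in Haar-Random qMPS Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum matrix product state (qMPS) classifiers with Haar-random gates forget their first input qubit.
Murota found that, on $L$ qubits, the effect of this qubit on the output and the gradient of that effect
both decay as $(6/15)^L$ in mean square.
The derivation integrates over two copies of the circuit.
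We give a proof that evaluates no Haar integral.
The rate comes from expanding one matrix in the Pauli basis before and after a partial trace.
The gradient bound then follows because a linear map on a finite-dimensional space is bounded.
We also correct two points in the original statement.
Its tail events are printed in reverse, and its gradient bound fails for the unconstrained Euclidean derivative,
although it holds if either the unitarity of the gate or the normalization of the output is respected.
\end{abstract}

\maketitle

\textit{Introduction.---}
Randomly initialized quantum circuits often have exponentially small gradients,
a phenomenon known as a barren plateau~\cite{McClean2018}.
In circuits built from matrix product states (qMPS-circuits)~\cite{Huggins2019},
the gradient of a local observable decays with the distance between the gate and the
observable~\cite{Zhao2021,Liu2022,Cervero2023,Barthel2023}.
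Murota~\cite{Murota2025} identified a classification task in which the label is stored in the first qubit
and must be read from the last.
Theorem~1 of that work asserts that the outputs for the two labels are exponentially close
and that their difference has an exponentially small derivative with respect to every gate.
This obstruction motivates the adiabatic encoding method proposed there.

The proof in Ref.~\cite{Murota2025} inserts the second-moment Weingarten formula into two copies of the circuit,
contracts the diagrams, solves a recursion in two variables, and repeats the analysis with one gate differentiated.
Related results have been obtained in two ways.
Barthel and Miao~\cite{Barthel2023} diagonalize the averaged two-copy transfer channel,
whose second eigenvalue is $6/15$ for qubits.
Other authors propagate pairs of Pauli strings~\cite{Uvarov2020,Zhang2023,Mele2024},
using the fact that a random gate removes cross terms and mixes the non-identity strings
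uniformly~\cite{Znidaric2007,Harrow2009}.
An equivalent second-moment identity gives the mean contraction of traceless operators in Ref.~\cite{Wei2026}.
It is also known that concentration of a cost function forces small gradients.
This was shown for rotation angles by Arrasmith \emph{et al.}~\cite{Arrasmith2022},
and for Haar-random gates by Miao and Barthel~\cite{Miao2024}, who derive an exact relation between the two variances.

In this work, we prove Murota's theorem without determining any two-copy average or any gradient variance.
The proof has two steps.
First, the mean squared norms before and after a gate are multiples of the same unknown number, which cancels.
Second, the dependence on any one gate lies in a fixed finite-dimensional space of functions,
so differentiation costs only a constant factor.
Neither the rate $6/15$ nor the underlying principles are new.
Brown and Fawzi~\cite{Brown2012} attribute uniform Pauli mixing to Haar invariance,
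Li \emph{et al.}~\cite{Li2026} combine local Clifford invariance with the Pauli expansion of a purity,
and finite dimensionality is a standard way to bound the derivative of a polynomial.
Our contribution is to show that these two steps suffice for the whole theorem,
and to clarify for which derivatives it is true.

\textit{Preliminaries.---}
A qMPS-classifier encodes an input $\vec{x}=(x_1,\dots,x_L)$ as a product of pure one-qubit states
$\sigma_j=|\phi(x_j)\rangle\langle\phi(x_j)|$.
The feature map $\phi$ is arbitrary; Ref.~\cite{Murota2025} works with $\phi(x)\propto(x,1-x)$.
Gates $U_1,\dots,U_{L-1}\in U(4)$ are applied in this order, with $U_j$ acting on qubits $j$ and $j+1$,
and qubit $L$ is measured.
Qubit $j+1$ is untouched before $U_j$, and qubit $j$ is untouched after it.
Hence the reduced state $\rho_L(\vec{x})$ of the last qubit is given by $\rho_1=\sigma_1$ and
$\rho_{j+1}=\Phi_j(\rho_j)$, where
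\begin{equation}\label{eq:channel}
  \Phi_j(X)=\Tr_1\bigl[U_j\,(X\otimes\sigma_{j+1})\,U_j^\dagger\bigr]
\end{equation}
and $\Tr_1$ traces out the first factor.
Each $\Phi_j$ is linear and preserves the trace.
We write $\|X\|_F^2=\Tr X^\dagger X$.

The entries of a unitary matrix cannot be varied independently, so a derivative with respect to one entry needs a convention.
Let $E_{\alpha\beta}$ be a matrix unit.
At any $U\in U(4)$ we have $E_{\alpha\beta}=T+iT'$, where
\begin{equation*}
  T=\frac{E_{\alpha\beta}-UE_{\beta\alpha}U}{2},\qquad
  T'=\frac{E_{\alpha\beta}+UE_{\beta\alpha}U}{2i}.
\end{equation*}
Both matrices are tangent to $U(4)$ at $U$, since $U^\dagger T$ and $U^\dagger T'$ are anti-Hermitian.

\begin{definition}[Derivative with Respect to an Entry]\label{def:derivative}
For a smooth function $f$ on $U(4)$, we set
$\partial f/\partial U_{\alpha\beta}=df(T)+i\,df(T')$.
\end{definition}

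For $\rho_L$, this is the ordinary partial derivative once $U_k^\dagger$ is written as $U_k^{-1}$ in Eq.~\eqref{eq:channel},
because the resulting rational function has a complex-linear differential.
For real $f$, it is the complex conjugate of the $(\alpha,\beta)$ entry of the Riemannian gradient,
which is the gradient used for training in Ref.~\cite{Murota2025}.

\textit{Exponential Indistinguishability on the First-Qubit Trigger Dataset.---}
The first-qubit trigger dataset~\cite{Murota2025} consists of all strings $\vec{x}\in\{0,1\}^L$, each labeled by $x_1$.
Fix $x_{2:L}=(x_2,\dots,x_L)$ and put
\begin{equation}
  \Delta\rho_j=\rho_j(0,x_{2:L})-\rho_j(1,x_{2:L}).
\end{equation}
A classifier can tell the two labels apart only through $\Delta\rho_L$.
The following is Theorem~1 of Ref.~\cite{Murota2025}, with the two corrections explained below.
All proofs are in the Supplemental Material.

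\begin{theorem}[\textbf{Exponential Indistinguishability}]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $L\ge2$, and let $U_1,\dots,U_{L-1}$ be independent and Haar-random.
Then, for all $x_{2:L}$, $k$, $\alpha$, $\beta$ and all $\epsilon>0$,
\begin{align}
  \Pr\bigl(\|\Delta\rho_L\|_F\ge\epsilon\bigr)
  &\le\frac{5}{\epsilon^2}\rate^{L},\label{eq:state}\\
  \Pr\Bigl(\Bigl\|\frac{\partial\,\Delta\rho_L}{\partial(U_k)_{\alpha\beta}}\Bigr\|_F\ge\epsilon\Bigr)
  &\le\frac{C}{\epsilon^2}\rate^{L}.\label{eq:gradient}
\end{align}
\end{theorem}

The first correction is typographical.
Ref.~\cite{Murota2025} prints both events with ``$<\epsilon$'',
although the Chebyshev inequality invoked there bounds the events with ``$\ge\epsilon$''.
The printed version cannot hold, since $\|\Delta\rho_L\|_F<2$ always.

The second correction concerns the derivative.
The supplement of Ref.~\cite{Murota2025} uses the Euclidean derivative $\dE$,
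which replaces $U_k$ by $E_{\alpha\beta}$ in Eq.~\eqref{eq:channel} and leaves $U_k^\dagger$ unchanged.
This variation leaves the unitary group and changes the trace of $\rho_L$.
As a result, Eq.~\eqref{eq:gradient} is false for $\dE$ applied to the raw output.
It remains true for $\dE$ applied to the normalized output $\hat\rho_L=\rho_L/\Tr\rho_L$,
which equals $\rho_L$ whenever the gates are unitary.

\begin{proposition}[\textbf{The Euclidean Derivative}]\label{prop:euclid}
For every choice of unitary gates, the Euclidean derivatives with respect to $U_k$ satisfy
\begin{equation}\label{eq:lower}
  \sum_{\alpha,\beta}\|\dE\Delta\rho_L\|_F^2\ge\tfrac12\|\Delta\rho_k\|_F^2 .
\end{equation}
For independent Haar-random gates, with absolute implied constants,
\begin{align}
  \E\|\dE\Delta\rho_L\|_F^2&=\mathcal{O}\Bigl(\rate^{k}\Bigr),\label{eq:raw}\\
  \E\|\dE\Delta\hat\rho_L\|_F^2&=\mathcal{O}\Bigl(\rate^{L}\Bigr),\label{eq:normalized}
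\end{align}
where $\Delta\hat\rho_L=\hat\rho_L(0,x_{2:L})-\hat\rho_L(1,x_{2:L})$.
\end{proposition}

For $k=1$ and $\phi(x)\propto(x,1-x)$, the right side of Eq.~\eqref{eq:lower} equals $1$.
One of the sixteen Euclidean derivatives therefore has norm at least $1/4$, however large $L$ is.
The step that fails in Ref.~\cite{Murota2025} is the appeal to trace preservation at the differentiated gate.
For the last gate, which is the one tested numerically there, Eq.~\eqref{eq:raw} does give the claimed rate.
Proposition~\ref{prop:euclid} is not used in the proof of Theorem~\ref{thm:main}.

\textit{Conclusion.---}
We have derived the exponential indistinguishability of qMPS-classifiers from Haar invariance,
Parseval's identity and finite dimensionality.
The proof also explains the rate.
Of the fifteen non-identity Pauli operators on two qubits, three survive the partial trace,
and their weight in the squared norm doubles.
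For bond dimension $\chi=2^m$, the same count gives $2(\chi^2-1)/(4\chi^2-1)$,
in agreement with Ref.~\cite{Barthel2023}.
The separate results of Ref.~\cite{Murota2025} on classical MPS training and on postselection are not treated here.

\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{Supplemental Material}

\subsection{Proof of Theorem 1: Exponential Indistinguishability}

\noindent\textbf{The effect of one gate.}

\begin{lemma}\label{lem:gate}
Let $X$ be a bounded random complex $2\times2$ matrix that is traceless and independent of the Haar-random gate $U_j$.
Then $\Phi_j(X)$ is traceless, and
$\E\|\Phi_j(X)\|_F^2=\tfrac{6}{15}\,\E\|X\|_F^2$.
\end{lemma}

\begin{proof}
Put $W=U_j(X\otimes\sigma_{j+1})U_j^\dagger$.
Then $W$ and $\Phi_j(X)=\Tr_1W$ are traceless, and $\|W\|_F=\|X\|_F$ because $\sigma_{j+1}$ is pure.
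By Haar invariance and independence, conjugating $W$ by a fixed unitary does not change its distribution.
The fifteen non-identity two-qubit Pauli operators $P$ all have eigenvalues $1,1,-1,-1$,
so they are unitarily conjugate to one another.
Hence $\E|\Tr PW|^2$ has the same value $c$ for all of them.
Parseval's identity in the Pauli bases of two qubits and of one qubit now gives
\begin{equation}
  \E\|W\|_F^2=\frac14\sum_{P\ne I\otimes I}\E|\Tr PW|^2=\frac{15c}{4},
  \qquad
  \E\|\Tr_1W\|_F^2=\frac12\sum_{Q\ne I}\E\bigl|\Tr[(I\otimes Q)W]\bigr|^2=\frac{6c}{4},
\end{equation}
where $Q$ runs over the three non-identity one-qubit Pauli operators.
\end{proof}

\noindent\textbf{The bound on $\Delta\rho_L$.}

The maps $\Phi_j$ do not depend on $x_1$, so $\Delta\rho_{j+1}=\Phi_j(\Delta\rho_j)$.
The matrix $\Delta\rho_j$ is traceless and depends only on $U_1,\dots,U_{j-1}$.
Moreover, $\|\Delta\rho_1\|_F^2=2-2|\langle\phi(0)|\phi(1)\rangle|^2\le2$.
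By Lemma~\ref{lem:gate},
\begin{equation}\label{eq:meansquare}
  \E\|\Delta\rho_j\|_F^2=\rate^{j-1}\|\Delta\rho_1\|_F^2\le5\rate^{j}
  \qquad(1\le j\le L).
\end{equation}
Markov's inequality applied to $\|\Delta\rho_L\|_F^2$ gives Eq.~\eqref{eq:state}.

\medskip
\noindent\textbf{The bound on the gradient.}

Let $\mathcal{V}$ be the span of the $256$ functions $U\mapsto U_{pq}\overline{U_{rs}}$ on $U(4)$.
These functions are smooth and Haar measure has full support,
so $\mathcal{V}$ is a finite-dimensional subspace of $L^2(U(4))$.
Each of the sixteen maps $\partial/\partial U_{\alpha\beta}\colon\mathcal{V}\to L^2(U(4))$ is linear, and therefore bounded.
Thus there is a constant $C_0$ such that
\begin{equation}\label{eq:bounded}
  \E_U\Bigl|\frac{\partial f}{\partial U_{\alpha\beta}}\Bigr|^2\le C_0\,\E_U|f|^2
  \qquad\text{for all } f\in\mathcal{V}\text{ and all }\alpha,\beta .
\end{equation}
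The constant is absolute, since neither $\mathcal{V}$ nor these maps refer to the circuit.

Fix all gates except $U_k$.
By Eq.~\eqref{eq:channel} and linearity, each entry of $\Delta\rho_L$, as a function of $U_k$, belongs to $\mathcal{V}$.
Apply Eq.~\eqref{eq:bounded} to the four entries, add the results, and average over the other gates.
This yields
\begin{equation}
  \E\Bigl\|\frac{\partial\,\Delta\rho_L}{\partial(U_k)_{\alpha\beta}}\Bigr\|_F^2
  \le C_0\,\E\|\Delta\rho_L\|_F^2\le5C_0\rate^{L}.
\end{equation}
Markov's inequality gives Eq.~\eqref{eq:gradient} with $C=5C_0$, which proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition 1: The Euclidean Derivative}

Write $\rho_j^b=\rho_j(b,x_{2:L})$ for $b\in\{0,1\}$.
Let $\Psi=\Phi_{L-1}\circ\dots\circ\Phi_{k+1}$, which is the identity map if $k=L-1$.
Then $\dE\rho_L^b=\Psi\bigl(D_{\alpha\beta}(\rho_k^b)\bigr)$, where we define
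\begin{equation}
  D_{\alpha\beta}(X)=\Tr_1\bigl[E_{\alpha\beta}(X\otimes\sigma_{k+1})U_k^\dagger\bigr],
  \qquad
  t_{\alpha\beta}(X)=\Tr D_{\alpha\beta}(X)=\bigl[(X\otimes\sigma_{k+1})U_k^\dagger\bigr]_{\beta\alpha}.
\end{equation}
The matrix $(X\otimes\sigma_{k+1})U_k^\dagger$ has Frobenius norm $\|X\|_F$.
Multiplication by $E_{\alpha\beta}$ does not increase this norm, and $\Tr_1$ adds two diagonal blocks.
Therefore
\begin{equation}\label{eq:Dbounds}
  \|D_{\alpha\beta}(X)\|_F\le\sqrt2\,\|X\|_F,
  \qquad
  \sum_{\alpha,\beta}|t_{\alpha\beta}(X)|^2=\|X\|_F^2 .
\end{equation}

\noindent\textbf{The lower bound.}

Since $\Psi$ preserves the trace, $\dE\Delta\rho_L$ has trace $t_{\alpha\beta}(\Delta\rho_k)$.
Every $2\times2$ matrix $M$ satisfies $\|M\|_F^2\ge\frac12|\Tr M|^2$.
Summing over $\alpha,\beta$ and using Eq.~\eqref{eq:Dbounds} gives Eq.~\eqref{eq:lower}.

\medskip
\noindent\textbf{The upper bounds.}

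Fix $\alpha,\beta$ and drop them from $D$ and $t$.
At unitary gates $\Tr\rho_L^b=1$, so the quotient rule gives
$\dE\hat\rho_L^b=\Psi\bigl(D(\rho_k^b)-t(\rho_k^b)\,\rho_{k+1}^b\bigr)$.
Subtracting the case $b=1$ from the case $b=0$, we obtain
\begin{equation}\label{eq:R}
  \dE\Delta\hat\rho_L=\Psi(R),
  \qquad
  R=D(\Delta\rho_k)-t(\Delta\rho_k)\,\rho_{k+1}^0-t(\rho_k^1)\,\Delta\rho_{k+1}.
\end{equation}
The matrix $R$ is traceless and depends only on $U_1,\dots,U_k$.
Density matrices have Frobenius norm at most $1$, so Eq.~\eqref{eq:Dbounds} gives
$\|R\|_F\le(\sqrt2+1)\|\Delta\rho_k\|_F+\|\Delta\rho_{k+1}\|_F$.
By Eq.~\eqref{eq:meansquare}, $\E\|R\|_F^2=\mathcal{O}\bigl((6/15)^k\bigr)$.
Applying Lemma~\ref{lem:gate} to each of the $L-1-k$ maps in $\Psi$ proves Eq.~\eqref{eq:normalized}.

Finally, Eq.~\eqref{eq:R} can be rearranged as
\begin{equation}
  \dE\Delta\rho_L=\dE\Delta\hat\rho_L+t(\Delta\rho_k)\,\rho_L^0+t(\rho_k^1)\,\Delta\rho_L .
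\end{equation}
By Eqs.~\eqref{eq:normalized}, \eqref{eq:meansquare} and \eqref{eq:Dbounds},
each term on the right has mean squared norm $\mathcal{O}\bigl((6/15)^k\bigr)$.
This proves Eq.~\eqref{eq:raw}.\qed

\end{document}
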